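# A Cauchy Law for TD(0) with a Singular or Ill-Conditioned Driving Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When the driving matrix of TD(0) has a simple zero eigenvalue, the limiting ODE has a line of equilibria and does not say where on this line the iterates go. We answer this question for linear stochastic approximation with bounded iid data and multiplicative noise along the line, a setting that includes off-policy TD(0). If the stepsizes are not square-summable, the noise erases the initial point. The iterates then converge in law to an explicit Cauchy distribution that does not depend on the stepsizes. For polynomial stepsizes, every deterministic averaging rule has this same limit, with the same centre and scale. We prove a dimension-free finite sample version, which applies whenever the eigenvalue is small compared to the stepsize, whatever its sign. The proof starts the algorithm from a complex point at which the square of the noise has mean zero.

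## 1 Introduction

TD(0) with linear function approximation is usually analyzed by comparison with the ODE $\dot\theta=b-A\theta$. Dalal, Szörényi, Thoppe, and Mannor (2018) obtained finite sample bounds in this way for the unaltered algorithm. Their bounds blow up as the smallest eigenvalue of $A$ tends to zero.

In their closing discussion, they argue that nothing can be guaranteed along a null direction, since the ODE does not move there. They give a two-dimensional example with a singular $A$ and multiplicative noise. In their simulations, each run behaves as if it had started from a random "effective $\theta_0$" and settles at a different equilibrium. They do not identify this point.

We ask for its law. With square-summable stepsizes, their picture is correct. Their expectation bound, however, also covers the stepsizes $n^{-\sigma}$ with $\sigma\le 1/2$, and for these the picture changes. The noise contracts the null direction, and their own example converges to $\theta^*$. In general the iterates approach a Cauchy law, which no averaging can narrow.

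### 1.1 Existing Literature

Bounds on the parameter error of linear Stochastic Approximation (SA) require the eigenvalues of $A$ to have positive real parts, and they degenerate with the spectral gap (Lakshminarayanan and Szepesvári 2017; Srikant and Ying 2019; Chen, Maguluri, and Zubeldia 2023; Samsonov et al. 2024). So do the Gaussian approximations, from Polyak and Juditsky (1992) to Wang et al. (2026) and Butyrin et al. (2026). Gap-free results control quantities that do not see the null space, such as the residual (Mou et al. 2020) or the on-policy value error (Kobeissi and Berthier 2026).

For singular systems, Chen et al. (2017) characterize convergence of linear SA to a deterministic or random vector. Wang and Bertsekas (2014) show that simulation-based iterations can diverge, and modify them to restore convergence. Wang and Zhang (2024) treat on-policy TD with dependent features.

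Several ingredients of our work are known. Slow diffusion along a manifold of equilibria is studied by Katzenberger (1991) and, for SGD, by Li, Wang, and Arora (2022), on bounded intervals of the slow clock. Stabilization by multiplicative noise is classical (Khasminskii 2012); see Chen et al. (2023) for SGD. A fixed affine recursion can have heavy tails and stable partial sums (Kesten 1973; Guivarc'h and Le Page 2008). The scalar diffusion behind our problem is known to have a Cauchy stationary law (Dufresne 1990; Baldi et al. 2001).

The closest results come from statistics. Phillips (1989) found Cauchy-type limits for unidentified instrumental variable estimators. Pillai and Meng (2016) showed that convex combinations of certain dependent Gaussian ratios remain Cauchy. We also use the parametrization of Cauchy laws by complex numbers (McCullagh 1996) and Lindeberg's replacement method.

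### 1.2 Our Contributions

Our main result is a Cauchy approximation that holds uniformly over all deterministic averages of the iterates. To our knowledge, it is the first finite sample distributional result for linear SA that survives the closing of the spectral gap. The invariance under averaging does not follow from the stationary law, since the iterates are strongly dependent and have no limiting mean.

We also prove an all-time concentration bound with no gap in it, and a limit theorem for null spaces of any dimension. For TD(0), these effects require a sampling distribution that differs from the stationary one; see Remark 3.7.

## 2 Problem Setup

Let $(\phi_n,\phi_n',r_n)$ be iid. Here $\phi_n\in\mathbb R^d$ is the feature vector of a state drawn from some sampling distribution, $\phi'_n$ is that of the next state under the evaluated policy, and $r_n$ is the reward. TD(0) with discount factor $\gamma\in(0,1)$ is
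$$\theta_{n+1}=\theta_n+\alpha_n(b_n-A_n\theta_n),\tag{1}$$
where $A_n=\phi_n(\phi_n-\gamma\phi_n')^\top$ and $b_n=r_n\phi_n$. Our proofs apply to any iid pairs $(A_n,b_n)$. Write $A=\mathbb EA_n$ and $b=\mathbb Eb_n$, and assume that $A\theta^*=b$ for some $\theta^*$.

The initial point is deterministic. The stepsizes are deterministic, positive, and non-increasing. Let $\mathcal F_n$ be generated by the samples before time $n$, and put
$$\xi_n=b_n-A_n\theta^*,\qquad s_n=\sum_{k<n}\alpha_k^2,\qquad R=1+\|\theta_0-\theta^*\|.$$

An *average* is a finite sum $\bar\theta=\sum_nw_n\theta_n$ with deterministic weights $w_n\ge0$ that add to one. An *averaging rule* is a sequence of averages $\bar\theta_N$ in which the weight of each fixed iterate tends to zero. Examples are the last iterate, Polyak–Ruppert averaging, tail averaging, and exponential averaging.

The distance $d_{\rm BL}$ between two laws is the largest difference of expectations over 1-Lipschitz functions bounded by 1.

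## 3 Main Results

We assume the following for some $K\ge1$.

**$\mathcal A_1$ (Bounded data).** $\|A_n\|\le K$ and $\|\xi_n\|\le K$.

**$\mathcal A_2$ (One weak direction).** There are $\lambda\in\mathbb R$ and vectors $u,\ell$ of norm at most $K$ with $Au=\lambda u$, $\ell^\top A=\lambda\ell^\top$, and $\ell^\top u=1$. With $\Pi=I-u\ell^\top$, we have $\|e^{-tA}\Pi\|\le Ke^{-t/K}$ for $t\ge0$.

**$\mathcal A_3$ (Multiplicative noise in that direction).** The variable $a_n=\ell^\top(A_n-A)u$ satisfies $v^2:=\mathbb Ea_n^2\ge1/K$.

Assumption $\mathcal A_2$ holds for some $K$ whenever $\lambda$ is algebraically simple and the other eigenvalues have positive real parts. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. In particular, they do not depend on $\lambda$ or $d$.

Our first result shows that the noise can replace the spectral gap.

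**Theorem 3.1 (Stability without a Gap).** *Suppose that $\alpha_0\le c$, that $|\lambda|\le c\alpha_n$ for all $n$, and that $s_n\to\infty$. Then $\sup_n\mathbb E\|\theta_n-\theta^*\|^{1/2}\le C\sqrt R$. Moreover, for $\delta\in(0,1)$, any two runs on the same samples satisfy*
$$\Pr\left\{\|\theta_n-\theta_n'\|\le C\delta^{-2}e^{-cs_n}\|\theta_0-\theta_0'\|\ \ \forall n\ge0\right\}\ge1-\delta .$$

With a constant stepsize, this allows $\lambda<0$, for which the ODE diverges exponentially.

**Remark 3.2 (The example of Dalal et al.).** That example is (1) with
$$A_n=\begin{bmatrix}1&1\\0&0\end{bmatrix}\pm\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad b_n=A_n\theta^*,\qquad\theta^*=(1,1)^\top,$$
and independent fair signs. Here $\lambda=0$, $u=(-1,1)^\top$, $\ell=(0,1)^\top$, and $v=1$. The constant sequence $\theta^*$ is itself a run. Apply Theorem 3.1 from the time the stepsizes are small. It gives $\theta_n\to\theta^*$ almost surely whenever $\alpha_n\downarrow0$ and $s_n\to\infty$, although the ODE generally converges elsewhere.

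In general there is no point at which the noise vanishes. Put $e_n=\ell^\top\xi_n$ and
$$\mu=\frac{\mathbb E[a_ne_n]}{v^2},\qquad \tau=\frac{\sqrt{\mathbb E(e_n-\mu a_n)^2}}{v}.$$
Let $\mathcal C$ be a standard Cauchy variable, and define
$$\pi^*=\text{the law of }\ \theta^*+(\mu+\tau\,\mathcal C)\,u .$$

**Theorem 3.3 (Finite Sample Cauchy Law).** *Let $\alpha_0\le c$, $1\le n\le N$, and $\Lambda=2+\ln N$. Every average $\bar\theta$ of $\theta_n,\dots,\theta_N$ satisfies*
$$d_{\rm BL}(\bar\theta,\pi^*)\le C\Lambda^2\left[\sqrt{\alpha_{\lfloor n/2\rfloor}}+\frac{|\lambda|}{\alpha_N}+\sqrt R\,e^{-cn\alpha_n^2/\Lambda}\right].$$

For a singular matrix we obtain a dichotomy.

**Theorem 3.4 (Limit Laws).** *Let $\lambda=0$, $\alpha_n\downarrow0$, and $\sum\alpha_n=\infty$.*

*(a) If $\sum\alpha_n^2<\infty$, then $\theta_n$ converges almost surely to a point of $\theta^*+\mathbb Ru$. The mean of this point is the ODE limit $\theta^*+u\ell^\top(\theta_0-\theta^*)$.*

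*(b) If $\sum\alpha_n^2=\infty$, then $\theta_n$ converges in law to $\pi^*$ for every $\theta_0$.*

*(c) If $\sum\alpha_n^2=\infty$ and $\sum\alpha_n^\rho<\infty$ for some $\rho$, then every averaging rule converges in law to $\pi^*$.*

*If $\tau>0$, then $\ell^\top\theta_n$ in (b) and $\ell^\top\bar\theta_N$ in (c) almost surely have upper limit $+\infty$ and lower limit $-\infty$.*

Part (a) is routine and is included for contrast.

**Remark 3.5 (The centre, and LSTD).** Let $\lambda=0$. For TD(0), $e_n-za_n$ equals $\ell^\top\phi_n$ times the TD error at $\theta^*+zu$. The centre of $\pi^*$ is therefore the equilibrium that minimizes a weighted mean squared TD error.

The law $\pi^*$ is also the limit of LSTD, by the argument of Phillips (1989). Write the empirical equations in the coordinates $(\ell^\top,\Pi)$ and multiply the first by $\sqrt n$. The system converges in law to a triangular one with solution $\theta^*+(G_e/G_a)u$, where $(G_a,G_e)$ is centred Gaussian with the covariance of $(a_n,e_n)$. This ratio has the law of $\mu+\tau\mathcal C$. Thus the last iterate, its averages, and the batch estimator share one limit.

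**Remark 3.6 (Averaging under ill-conditioning).** Take the two-state example of Tsitsiklis and Van Roy (1996). The features are 1 and 2, both states move to the second, and states are sampled uniformly. Let the rewards be independent fair signs. Then
$$\theta^*=\mu=0,\qquad\lambda=\frac{5-6\gamma}{2},\qquad\tau=\frac{\sqrt{10}}{3-2\gamma}.$$
Let $\gamma\uparrow5/6$, so that $\lambda\downarrow0$ and the ODE is stable. By Chebyshev's inequality, LSTD is accurate once $N\gg\lambda^{-2}$. Yet Theorem 3.3 shows that every average of the last $N/2$ iterates still tends to $\pi^*$ in each of these cases:

- $\alpha_n=c(n+1)^{-\sigma}$ with $0<\sigma<1/2$, and $N\asymp(\lambda\ln^3(1/\lambda))^{-1/\sigma}$;
- $\alpha_n\equiv\lambda^{2/3}$ and $N\asymp\exp(\lambda^{-1/7})$.

The range $|\lambda|\ll\alpha$ has the right order. For a constant stepsize and $\lambda\ge C\alpha$, inequalities (5) and (6) below give $\limsup_n\mathbb E\|\theta_n-\theta^*\|^2\le C\alpha/\lambda$.

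**Remark 3.7 (Stationary sampling).** If states are drawn exactly from the stationary distribution, then $y^\top Ay\ge(1-\gamma)\mathbb E(\phi^\top y)^2$. A null vector $y$ is then orthogonal to every update, so $y^\top\theta_n$ never changes. Thus the example in Remark 3.2 cannot come from exactly on-policy TD(0).

Our last result allows several null directions. Let $u,\ell$ be $d\times d_0$ matrices that satisfy $\mathcal A_2$ with $\lambda=0$ and $\ell^\top u=I$, and drop $\mathcal A_3$. Let $(\mathsf a_t,\mathsf e_t)$ be a Brownian motion with the covariance of $(a_n,e_n)$. Write $z\mapsto\Phi_tz+\Xi_t$ for the flow of the Itô equation $dZ=d\mathsf e-d\mathsf a\,Z$, and let $\chi=\lim_t t^{-1}\mathbb E\ln\|\Phi_t\|$.

**Theorem 3.8 (Several Null Directions).** *Suppose that $\chi<0$, $\alpha_n\downarrow0$, and $s_n\to\infty$. Then the Itô equation has a unique stationary law, and $\theta_n$ converges in law to $\theta^*+uZ$, where $Z$ has that law. Either $Z$ is constant or $\mathbb E\|Z\|=\infty$.*

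For $d_0=1$ we have $\chi=-v^2/2$. For $d_0=2$ a condition is needed: if $b_n=0$ and $A_n$ is a rotation by $\pm90^\circ$ with a fair sign, then $\|\theta_n\|^2=\|\theta_0\|^2\prod_{k<n}(1+\alpha_k^2)$. The proof of Theorem 3.8 is in Appendix B.

## 4 Proof of Theorem 3.1

We cut time into blocks on which $s_n$ grows by about one. On each block, the algorithm is close in mean square to a scalar recursion. That recursion contracts moments of order below one, and the algorithm inherits the contraction.

Fix $p\in[1/2,1)$ and put $q=1-p$. In the lemmas of Sections 4 and 5 we assume
$$s_n\to\infty\quad\text{and}\quad\sqrt{\alpha_k}+|\lambda|/\alpha_k\le c_0q\ \ \text{for all }k.\tag{2}$$
Here $c_0$ is small and depends only on $K$. In particular, $|\lambda|\le\alpha_k\le1$ and $\alpha_k|a_k|\le1/2$. No constant depends on $p$. We repeatedly use $(y+y')^p\le y^p+y'^p$ for $y,y'\ge0$.

Let $n_0=0$, and let $n_{i+1}$ be the first $n$ with $s_n-s_{n_i}\ge1$. Put
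$$B_i=\{n_i,\dots,n_{i+1}-1\},\qquad\varepsilon_i=\max_{k\in B_i}\left(\sqrt{\alpha_k}+|\lambda|/\alpha_k\right).$$
Then $1\le\sum_{k\in B_i}\alpha_k^2\le2$. For $\kappa\in\{0,1\}$, consider
$$x_{k+1}=(I-\alpha_kA_k)x_k+\kappa\alpha_k\xi_k,\tag{3}$$
$$Z_{k+1}=(1-\alpha_ka_k)Z_k+\kappa\alpha_ke_k.\tag{4}$$
The error $\theta_k-\theta^*$ solves (3) with $\kappa=1$. The difference of two runs solves it with $\kappa=0$.

Write $X_k=\ell^\top x_k$ and $Y_k=\Pi x_k$, so that $x_k=X_ku+Y_k$. On the range of $\Pi$, define $\|y\|_H^2=\int_0^\infty\|e^{-tA}y\|^2dt$. Then
$$\frac{\|y\|^2}{2K}\le\|y\|_H^2\le\frac{K^3\|y\|^2}{2},\qquad 2\langle y,Ay\rangle_H=\|y\|^2 .$$
Hence $V_k=X_k^2+\|Y_k\|_H^2$ is comparable to $\|x_k\|^2$.

The matrices $A$ and $\Pi$ commute, and the noise $\kappa\xi_k-(A_k-A)x_k$ has conditional mean zero. Therefore, for any stepsize,
$$\mathbb E[X_{k+1}^2\mid\mathcal F_k]\le(1-\alpha_k\lambda)^2X_k^2+C\alpha_k^2(\kappa+V_k),\tag{5}$$
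$$\mathbb E[\|Y_{k+1}\|_H^2\mid\mathcal F_k]\le(1-c\alpha_k)\|Y_k\|_H^2+C\alpha_k^2(\kappa+V_k).\tag{6}$$
When $|\lambda|\le\alpha_k$, adding them gives
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+C\alpha_k^2(\kappa+V_k).\tag{7}$$

**Lemma 4.1 (One Block).** *Start (3) and (4) at time $n_i$ from $x$ and $\ell^\top x$, and let $M=\kappa+\|x\|$. For $n_i\le n\le n_{i+1}$,*
$$\mathbb E\|x_n\|^2\le CM^2,\qquad\mathbb E\|x_n-Z_nu\|^2\le C\|\Pi x\|^2+C\varepsilon_i^2M^2 .$$
*For $n=n_{i+1}$, the term $C\|\Pi x\|^2$ can be dropped.*

*Proof.* The first claim follows by iterating (7).

Put $y_k=\mathbb E\|Y_k\|_H^2$. By (6), $y_{k+1}\le(1-c\alpha_k)y_k+C\alpha_k^2M^2$. We unroll this inequality using $\alpha_k\le\varepsilon_i^2$, and separately sum it over the block. This gives
$$y_n\le e^{-c\sum_{k=n_i}^{n-1}\alpha_k}\,y_{n_i}+C\varepsilon_i^2M^2,\qquad\sum_{k\in B_i}\alpha_ky_k\le CM^2.\tag{8}$$
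Since $\sum_{k\in B_i}\alpha_k\ge\varepsilon_i^{-2}$, the exponential is at most $C\varepsilon_i^2$ when $n=n_{i+1}$.

Next, $D_k=X_k-Z_k$ starts at zero. As $\ell^\top AY_k=0$, it satisfies
$$D_{k+1}=D_k-\alpha_k\lambda X_k-\alpha_k\left[a_kD_k+\ell^\top(A_k-A)Y_k\right].$$
The bracket has conditional mean zero. Also, $(D_k-\alpha_k\lambda X_k)^2\le(1+\alpha_k^2)D_k^2+2\lambda^2X_k^2$, and $\lambda^2\le\varepsilon_i^2\alpha_k^2$. Hence
$$\mathbb ED_{k+1}^2\le(1+C\alpha_k^2)\,\mathbb ED_k^2+C\varepsilon_i^2\left(\alpha_k^2M^2+\alpha_ky_k\right).$$
By (8), $\mathbb ED_n^2\le C\varepsilon_i^2M^2$. The lemma follows because $x_n-Z_nu=D_nu+Y_n$. ∎

Let $P_{m,n}=\prod_{k=m}^{n-1}(1-\alpha_ka_k)$. This product is positive and has mean one. Define the norm $|x|_*=|\ell^\top x|+\|\Pi x\|$, which is comparable to $\|x\|$.

**Lemma 4.2 (Contraction).** *We have $\mathbb EP_{m,n}^p\le e^{-cq(s_n-s_m)}$. Moreover, for $n\in B_i$, the solution of (3) satisfies*
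$$\mathbb E\|x_n\|^p\le Ce^{-cqi}\|x_0\|^p+C\kappa/q .$$

*Proof.* Taylor's theorem gives $(1+y)^p\le1+py-qy^2/9$ for $|y|\le1/2$. Thus $\mathbb E(1-\alpha_ka_k)^p\le1-qv^2\alpha_k^2/9$, which proves the first claim.

For $\kappa=0$, Lemma 4.1 and Jensen's inequality now give
$$\mathbb E\left[|x_{n_{i+1}}|_*^p\mid\mathcal F_{n_i}\right]\le\left(e^{-cq}+C\varepsilon_i^p\right)|x_{n_i}|_*^p .$$
Since $q^{-q}<2$, we have $\varepsilon_i^p\le2\sqrt{c_0}\,q$. We fix $c_0$ so small that the factor in parentheses is at most $e^{-cq/2}$.

For $\kappa=1$, the solution on a block is the homogeneous solution plus the solution started from zero. By Lemma 4.1, the latter has $p$-th moment at most $C$. In both cases,
$$\mathbb E|x_{n_{i+1}}|_*^p\le e^{-cq/2}\,\mathbb E|x_{n_i}|_*^p+C\kappa .$$
Iterate this, and use the first claim of Lemma 4.1 inside the last block. ∎

*Proof of Theorem 3.1.* Take $p=1/2$. The moment bound is Lemma 4.2.

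Now let $x_n=\theta_n-\theta_n'$. By (7) and the maximal inequality for nonnegative supermartingales,
$$\Pr\left\{\max_{n\in B_i}V_n>t\ \middle|\ \mathcal F_{n_i}\right\}\le CV_{n_i}/t .$$
Integrating gives $\mathbb E[\max_{n\in B_i}V_n^{1/4}\mid\mathcal F_{n_i}]\le CV_{n_i}^{1/4}$. Also, $s_n\le2(i+1)$ on $B_i$. Hence, for a small enough $c'$, Lemma 4.2 yields
$$\mathbb E\sup_ne^{c's_n}\|x_n\|^{1/2}\le C\sum_ie^{2c'(i+1)-ci}\|x_0\|^{1/2}\le C\|x_0\|^{1/2}.$$
Markov's inequality completes the proof. ∎

## 5 Proofs of Theorems 3.3 and 3.4

### 5.1 Outline of Approach

In Part I, we replace the algorithm by the scalar recursion (4) over the whole time axis. In Part II, we run (4) from the complex point
$$z^*=\mu+\mathrm i\tau .$$
The increment at $z^*$ has mean zero, and so does its square. A step from $z^*$ therefore leaves the mean of a harmonic function unchanged up to second order. Averages are affine in the starting point, with nonnegative slope, so they preserve harmonicity on the upper half-plane. Finally, evaluating a Poisson extension at $z^*$ is the same as integrating against the law of $\mu+\tau\mathcal C$.

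### 5.2 Preliminaries

Let $\mathcal W_p$ be the infimum of $\mathbb E\|U-U'\|^p$ over all couplings of two laws. It is a metric, and $d_{\rm BL}\le2\mathcal W_p$. By Kantorovich–Rubinstein duality, it equals the largest difference of expectations over functions with $|f(x)-f(y)|\le\|x-y\|^p$.

Let $x_n=\theta_n-\theta^*$, and let $Z_n$ solve (4) with $\kappa=1$ and $Z_0=\ell^\top x_0$. Given an average, put
$$\bar Z=\sum_nw_nZ_n,\qquad\bar w_i=\sum_{n\in B_i}w_n,\qquad\Gamma_i=Re^{-cqi}+\sum_{j\le i}e^{-cq(i-j)}\varepsilon_j^p .$$

### 5.3 Part I – Reduction to One Dimension

**Lemma 5.1 (Scalar Approximation).** *We have*
$$\mathbb E\|\bar\theta-\theta^*-\bar Zu\|^p\le\frac Cq\sum_i\bar w_i^p\,\Gamma_i .$$

The proof chains Lemmas 4.1 and 4.2 and is given in Appendix A.

### 5.4 Part II – The Complex Starting Point

Put $\zeta_k=e_k-z^*a_k=(e_k-\mu a_k)-\mathrm i\tau a_k$. Its real and imaginary parts are centred and uncorrelated, and each has variance $v^2\tau^2$. Also, $|z^*|^2=\mathbb Ee_k^2/v^2\le C$. Hence
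$$\mathbb E\zeta_k=\mathbb E\zeta_k^2=0,\qquad\mathbb E|\zeta_k|^2=2v^2\tau^2,\qquad|\zeta_k|\le C.\tag{9}$$

**Lemma 5.2 (One Step).** *Let $G$ be real and harmonic on the open upper half-plane. Suppose that $|G(z)-G(z')|\le L|z-z'|^p$ on the closed half-plane. Then*
$$|\mathbb EG(z^*+\alpha_k\zeta_k)-G(z^*)|\le CL\alpha_k^{2+p}.$$

*Proof.* If $\tau=0$, then $\zeta_k=0$ almost surely and there is nothing to prove. Let $\tau>0$. The point $z^*+\alpha_k\zeta_k$ has imaginary part $\tau(1-\alpha_ka_k)>0$.

For $|\omega|<\tau$, expand
$$G(z^*+\omega)-G(z^*)=\operatorname{Re}\sum_{j\ge1}g_j\omega^j .$$
Taking Fourier coefficients on circles of radius tending to $\tau$ gives $|g_j|\le2L\tau^{p-j}$. Put $y=|\omega|/\tau$ and
$$Q(\omega)=G(z^*+\omega)-G(z^*)-\operatorname{Re}(g_1\omega+g_2\omega^2).$$
If $y\le1/2$, the series gives $|Q(\omega)|\le4L\tau^py^3$. If $y>1/2$ and $z^*+\omega$ lies in the half-plane, then $|Q(\omega)|\le L\tau^p(y^p+2y+2y^2)$. In both cases,
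$$|Q(\omega)|\le16L\tau^py^{2+p}=16L\tau^{-2}|\omega|^{2+p}.$$
Now take $\omega=\alpha_k\zeta_k$. By (9), the linear and quadratic terms have mean zero, and $\mathbb E|\zeta_k|^{2+p}\le C\tau^2$. ∎

**Lemma 5.3 (Scalar Cauchy Law).** *We have*
$$\mathcal W_p(\bar Z,\ \mu+\tau\mathcal C)\le\frac Cq\sum_i\bar w_i^p\,\Gamma_i .$$

*Proof.* Let $f:\mathbb R\to\mathbb R$ satisfy $|f(x)-f(y)|\le|x-y|^p$. Its Poisson extension $h(x+\mathrm iy)=\mathbb Ef(x+y\mathcal C)$ is defined for $y\ge0$ and harmonic for $y>0$. It satisfies
$$|h(z)-h(z')|\le|z-z'|^p\,\mathbb E(1+\mathcal C^2)^{p/2}\le|z-z'|^p/q,$$
because $\frac2\pi\int_0^\infty(1+t^2)^{p/2-1}dt\le\frac2\pi(1+\frac1q)\le\frac1q$.

For $n\ge k$, let $Z_n^{k,z}$ solve (4) with $\kappa=1$, started at time $k$ from the complex number $z$. For $\operatorname{Im}z\ge0$, define
$$G_k(z)=\mathbb E\,h\Big(z^*\sum_{n<k}w_n+\sum_{n\ge k}w_nZ_n^{k,z}\Big).$$
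The argument of $h$ has the form $S_kz+T_k$. Here $S_k$ and $T_k$ are bounded random variables with
$$S_k=\sum_{n\ge k}w_nP_{k,n}\ge0,\qquad\operatorname{Im}T_k\ge0 .$$
Thus $G_k$ is harmonic and satisfies the hypothesis of Lemma 5.2 with $L_k=\mathbb ES_k^p/q$.

We have $G_0(Z_0)=\mathbb Ef(\bar Z)$. For $k$ beyond the last nonzero weight, $G_k(z^*)=h(z^*)=\mathbb Ef(\mu+\tau\mathcal C)$. Conditioning on the $k$-th sample gives
$$G_k(z^*)=\mathbb EG_{k+1}(z^*+\alpha_k\zeta_k).$$
Telescoping and applying Lemma 5.2, we obtain
$$|\mathbb Ef(\bar Z)-\mathbb Ef(\mu+\tau\mathcal C)|\le L_0|Z_0-z^*|^p+C\sum_kL_{k+1}\alpha_k^{2+p}.\tag{10}$$

It remains to bound $L_k$. Let $n_j\le k\le n_{j+1}$, and split $S_k$ into blocks. The part in $B_j$ has mean at most $\bar w_j$. For $i>j$, the part in $B_i$ is $P_{k,n_i}$ times an independent variable of mean $\bar w_i$, and $s_{n_i}-s_k\ge i-j-1$. Jensen's inequality and Lemma 4.2 give
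$$L_k\le\frac Cq\sum_{i\ge j}\bar w_i^p\,e^{-cq(i-j)} .$$
Insert this into (10), and use $|Z_0-z^*|^p\le CR$ and $\sum_{k\in B_j}\alpha_k^{2+p}\le2\varepsilon_j^p$. Duality completes the proof. ∎

Lemmas 5.1 and 5.3 together give the following.

**Theorem 5.4 (Technical Result).** *Under (2), every average satisfies*
$$\mathcal W_p(\bar\theta,\pi^*)\le\frac Cq\sum_i\bar w_i^p\,\Gamma_i .$$

*Proof of Theorem 3.3.* Put $m=\lfloor n/2\rfloor$, $q=1/\Lambda$, and $\varepsilon=\sqrt{\alpha_m}+|\lambda|/\alpha_N$. We may take $\alpha_k=\alpha_N$ for $k>N$. We may also assume that $\varepsilon\le c_0q/2$ and $n\alpha_n^2\ge1$, since otherwise the claimed bound exceeds 2 for large $C$.

Condition on $\mathcal F_m$, and apply Theorem 5.4 to the run started at time $m$. We use three estimates.

- At most $N$ blocks carry weight, so $\sum_i\bar w_i^p\le N^q\le e$.
- Each such block has $2(i+1)\ge s_n-s_m\ge n\alpha_n^2/2$.
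- Since $\varepsilon\ge N^{-1/4}$, we have $\varepsilon_j^p\le\varepsilon^p\le e\varepsilon$.

The conditional law of $\bar\theta$ is therefore at $d_{\rm BL}$-distance at most
$$\min\left\{2,\ C\Lambda^2\varepsilon+C\Lambda(1+\|x_m\|)\,e^{-cn\alpha_n^2/\Lambda}\right\}$$
from $\pi^*$. Apply $\min\{2,y+y'\}\le y+\sqrt{2y'}$ and take expectations. Since $\alpha_0\le c$, condition (2) holds from time zero with $p=1/2$. Lemma 4.2 then gives $\mathbb E\|x_m\|^{1/2}\le C\sqrt R$, and the result follows. ∎

*Proof of Theorem 3.4.* (a) By (7), $\sup_n\mathbb EV_n<\infty$. Since $\lambda=0$, $X_n$ is a martingale bounded in $L^2$. It converges almost surely, and its limit has mean $X_0$. By (6) and the Robbins–Siegmund theorem, $\|Y_n\|_H^2$ converges and $\sum_n\alpha_n\|Y_n\|_H^2<\infty$ almost surely. Hence $Y_n\to0$.

(b) For any fixed $p$, condition (2) holds from some time on. At that time the iterate is bounded by a deterministic constant, so we restart the clock there. Since $\varepsilon_j\to0$, we have $\Gamma_i\to0$. Theorem 5.4 with a single weight gives the claim.

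(c) Choose $p$ with $p/(2q)\ge\rho$, and restart as in (b). Then $\sum_j\varepsilon_j^{p/q}\le\sum_k\alpha_k^\rho<\infty$. Young's convolution inequality gives $\sum_i\Gamma_i^{1/q}<\infty$. For any average supported on the blocks $i\ge i_0$, Hölder's inequality gives
$$\sum_i\bar w_i^p\,\Gamma_i\le\Big(\sum_{i\ge i_0}\Gamma_i^{1/q}\Big)^q .$$
The right side does not depend on the weights, and it tends to zero as $i_0\to\infty$.

For fixed $i_0$, an averaging rule puts vanishing weight on the finitely many earlier iterates, which are bounded. Removing them and renormalizing changes $\bar\theta_N$ by $o(1)$ in $\mathcal W_p$, because the remaining average has bounded $p$-th moment. Let $N\to\infty$ and then $i_0\to\infty$.

For the last assertion, fix a large $m$. Let $\theta'_n=\theta^*$ for $n\le m$, and let $\theta_n'$ follow (1) afterwards. By Theorem 3.1, $\theta_n-\theta'_n\to0$ almost surely, and so do the averages of this difference. The upper and lower limits in question thus depend only on the samples from time $m$ on, for every large $m$. By Kolmogorov's zero–one law, they are constants in $[-\infty,\infty]$. They must be $+\infty$ and $-\infty$, because the Cauchy limit charges every half-line. ∎

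## 6 Discussion

The ODE describes TD(0) on the clock $\sum\alpha_n$. Along a null direction, the relevant clock is $\sum\alpha_n^2$. An effective initial point exists when this second clock stops. When it runs forever, the initial point is forgotten, and a single complex number $z^*$ determines the limit law of the iterates and their averages.

Several questions remain open. We have not optimized the logarithms in Theorem 3.3, and we do not treat the crossover $\lambda\asymp\alpha$. With several null directions, we have not determined the limits of averages or the behaviour when $\chi\ge0$. Our argument also uses independence. Markovian samples should add a drift on the clock $\sum\alpha_n^2$, which may change the limit law.

## Appendix A: Proof of Lemma 5.1

Put $\Delta_n=x_n-Z_nu$ and $\eta_i=\mathbb E|\Delta_{n_i}|_*^p$, so that $\eta_0\le CR$. Let $Z^{(i)}$ solve (4) started at time $n_i$ from $\ell^\top x_{n_i}$. For $n_i\le n\le n_{i+1}$,
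$$\Delta_n=(x_n-Z_n^{(i)}u)+P_{n_i,n}\,(\ell^\top\Delta_{n_i})\,u.\tag{11}$$
Taking $n=n_{i+1}$ and using Lemmas 4.1 and 4.2, we get
$$\eta_{i+1}\le e^{-cq}\eta_i+C\varepsilon_i^p\left(Re^{-cqi}+1/q\right).$$
Unroll this inequality. Since $\varepsilon_j^p\le2q$, the terms that contain $R$ add up to at most
$$CR(1+qi)e^{-cqi}\le CRe^{-cqi/2}.$$
Hence $\eta_i\le C\Gamma_i/q$, provided the constant $c$ in $\Gamma_i$ is small enough.

For $n\in B_i$, use (11), Lemma 4.1, and the identities $\mathbb EP_{n_i,n}=1$ and $\Pi x_{n_i}=\Pi\Delta_{n_i}$. They give
$$\mathbb E[\|\Delta_n\|\mid\mathcal F_{n_i}]\le C|\Delta_{n_i}|_*+C\varepsilon_i(1+\|x_{n_i}\|).$$
By the conditional Jensen inequality and Lemma 4.2,
$$\mathbb E\Big\|\sum_{n\in B_i}w_n\Delta_n\Big\|^p\le C\bar w_i^p\left[\eta_i+\varepsilon_i^p\left(Re^{-cqi}+1/q\right)\right]\le\frac Cq\,\bar w_i^p\,\Gamma_i .$$
Summing over $i$ proves the lemma. ∎

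## Appendix B: Proof of Theorem 3.8

Choose $T$ with $\mathbb E\ln\|\Phi_T\|<0$. Then $\beta:=\mathbb E\|\Phi_T\|^p<1$ for some small $p\in(0,1)$. The time-$T$ transition is therefore a contraction in $\mathcal W_p$, and its fixed point $\nu$ attracts every point mass. The transitions commute and preserve finite $p$-th moments. Hence $\nu$ is stationary, and it is the only stationary law.

Let $Z\sim\nu$, and put $\eta_n=\mathcal W_p(x_n,uZ)$, computed in the norm $|x|_*=\|\ell^\top x\|+\|\Pi x\|$. For each large $n$, choose $m=m(n)<n$ with $s_n-s_m\to T$. Then $m\to\infty$.

By the invariance principle, the partial sums of $\alpha_k(a_k,e_k)$ from time $m$, indexed by $s_k-s_m$, converge in law to $(\mathsf a,\mathsf e)$. We use the following theorem of Kurtz and Protter (1991, Section 5). If martingales with uniformly bounded jumps converge in law, then so do the solutions of a Lipschitz stochastic equation driven by them. It shows that the affine map $Z_m\mapsto Z_n$ defined by (4) converges in law to $z\mapsto\Phi_Tz+\Xi_T$.

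The proof of Lemma 4.1 uses neither $\mathcal A_3$ nor the fact that $X_k$ is scalar. It applies on $[m,n]$, with constants that also depend on $T$. Apply it with $\kappa=0$ to the basis vectors, and with $\kappa=1$ to $x=0$. It follows that the affine map $F_n:x_m\mapsto x_n$ has coefficients bounded in $L^2$ and converges in law to
$$F(x)=u(\Phi_T\ell^\top x+\Xi_T).$$
By uniform integrability, the coefficients also converge in $\mathcal W_p$.

The linear part of $F$ has operator norm $\|\Phi_T\|$ with respect to $|\cdot|_*$, and $F$ preserves the law of $uZ$. Since $F_n$ is independent of $x_m$, comparing $F_n(x_m)$, $F_n(uZ)$, and $F(uZ)$ gives
$$\eta_n\le(\beta+o(1))\,\eta_{m(n)}+o(1).$$
By induction, $\eta_n$ is bounded. Taking upper limits then gives $\eta_n\to0$.

Finally, suppose that $\mathbb E\|Z\|<\infty$. Since $\mathbb E\Phi_T=I$ and $\mathbb E\Xi_T=0$, the stationary solution satisfies $\mathbb E[Z_T\mid Z_0]=Z_0$. As $Z_T$ and $Z_0$ have the same law, equality holds in Jensen's inequality for the strictly convex function $\sqrt{1+\|z\|^2}$. Thus $Z_T=Z_0$ almost surely, so the time-$T$ transition fixes some point mass. By uniqueness of its fixed point, $\nu$ is that point mass. ∎
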